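# Almost Every Array of $M$ Sensors Identifies Order $M^2$ Uncorrelated Sources, Wherever They Are

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nested and coprime arrays identify on the order of $M^2$ uncorrelated sources with $M$ sensors. Their guarantee rests on a long uniform segment in the difference coarray. For the usual planar analogues it falls to order $M$ when the sources are unfavorably placed. This paper shows that quadratic identifiability needs no special geometry. In every dimension $d$, almost every array of $M$ sensors has a Khatri-Rao manifold whose Kruskal rank, over the whole continuum $\mathbb R^d$, is of order $M^2$. Its covariance matrix therefore determines every configuration of $c_dM^2$ sources, with no grid, separation or general position assumption, in noise of unknown diagonal covariance. No array can improve on this order. The proof combines a Schanuel-type inequality of Bays, Kirby and Wilkie with arguments based on valuations. An explicit planar array is also constructed for which a convex program recovers every configuration of order $M^2/\log M$ sources.**

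***Index Terms*—Difference coarray, direction finding, identifiability, Khatri-Rao product, Kruskal rank, planar arrays, random arrays, Schanuel property.**

## I. Introduction

The covariance matrix of an array of $M$ sensors has about $M^2$ entries. If the sources are uncorrelated, each entry is a Fourier sample of their power distribution, so one may hope to locate about $M^2$ of them. Pal and Vaidyanathan [1] showed that the recoverable support size is governed by the Kruskal rank of the Khatri-Rao product $\mathbf A^*\odot\mathbf A$. They asked which random and deterministic designs make this rank quadratic in $M$, and gave two kinds of answer. One is a finite matrix with independent entries, which does not model an array. The other consists of linear arrays, such as the nested [2] and coprime [3] arrays, whose coarray contains a long uniform segment.

This leaves open whether the quadratic gain comes from the correlation prior itself or from the arithmetic of special linear arrays. The question is most pressing in the plane, where a large uniform coarray does not give a large Kruskal rank.

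We prove that the prior suffices: *in every dimension, almost every array has a Khatri-Rao manifold of Kruskal rank $\Theta(M^2)$*. The array is chosen first. The sources may then be placed anywhere, with full knowledge of the array.

The usual proof of a generic statement compares the number of design parameters with the number of parameters of a possible counterexample. Here the array has $Md$ parameters and the sources have order $M^2$, so that comparison stops at order $M$. We use transcendence theory instead. It limits the number of algebraic relations among the entries of the steering matrix, and we show that a short linear dependence among the Khatri-Rao columns is incompatible with this limit.

### A. Paper Outline

Section II sets up the model, reviews earlier work and states the main theorem. Section III collects the algebraic tools. Sections IV and V prove the theorem, treating source sets of small and of large dimension over the field generated by the sensor positions. Section VI gives a deterministic planar design with convex recovery. Four supporting proofs are in the Appendix.

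### Notation

Vectors and matrices are in boldface, and $e(z)=\exp(\mathrm iz)$. The rational span of a set $Y$ is $\langle Y\rangle$. Dimensions are over $\mathbb Q$ unless another field is indicated. The transcendence degree of a field extension is $\operatorname{td}(F'/F)$, and $\operatorname{td}F=\operatorname{td}(F/\mathbb Q)$. For $G\subset\mathbb R^d$ we write $\mathbf p\cdot G=\{\mathbf p\cdot\mathbf x:\mathbf x\in G\}$.

## II. Background and Problem Formulation

### A. The Model and Limits on Unique Recovery

Let the sensors be at $P=(\mathbf p_1,\dots,\mathbf p_M)\in(\mathbb R^d)^M$. A source of spatial frequency $\mathbf x\in\mathbb R^d$ has steering vector $\mathbf a(\mathbf x)=[e(\mathbf p_l\cdot\mathbf x)]_{l=1}^M$. Linear, planar and volumetric arrays correspond to $d=1,2,3$. Uncorrelated sources at $\mathbf x_1,\dots,\mathbf x_K$ with powers $\sigma_k^2$ produce the covariance matrix

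$$\mathbf R=\mathbf R(\mu)+\mathbf D,\qquad \mathbf R(\mu)=\int\mathbf a(\mathbf x)\mathbf a(\mathbf x)^H\,d\mu(\mathbf x),\qquad \mu=\sum_{k=1}^K\sigma_k^2\delta_{\mathbf x_k},\tag{1}$$

where the noise covariance $\mathbf D$ is diagonal.

*Definition 1:* The Kruskal rank $\operatorname{Krank}(P)$ of the Khatri-Rao manifold is the largest $n$ such that the vectors $\mathbf a(\mathbf x)^*\otimes\mathbf a(\mathbf x)$ at any $n$ distinct points of $\mathbb R^d$ are linearly independent. ♦

Two elementary obstructions are known.

*Lemma 1:* Suppose that $\mu\mapsto\mathbf R(\mu)$ is injective on positive measures with at most $K$ atoms in some nonempty open set. Then:

1) $K\le(M^2-M+1)/(d+1)$.
2) If some coordinate of the lags $\mathbf p_l-\mathbf p_{l'}$ takes only $D$ values, then $K<D$. ♦

*Proof:* Let $K$ sources range over disjoint balls, with arbitrary positive powers. This maps an open subset of $\mathbb R^{(d+1)K}$ continuously and injectively into the Hermitian matrices with constant diagonal. Invariance of domain gives 1).

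For 2), take $D+1$ points that differ only in the given coordinate. Their Hermitian matrices $\mathbf a\mathbf a^H$ satisfy a real linear relation. Its positive and negative parts are distinct measures, with at most $D$ atoms each and the same covariance. ■

Thus no array identifies more than order $M^2$ sources. Moreover, a planar lattice array whose coarray lies in a rectangle of area $O(M^2)$ identifies only $O(M)$ sources in the worst case, even if the rectangle has no holes.

### B. Relation to Past Work

The worst-case guarantees for linear arrays in [1]–[3] come from a Vandermonde submatrix. Two-dimensional nested arrays [4] have uniform coarrays of size $\Theta(M^2)$. For such sampling sets, deterministic identifiability grows with the side lengths [5], while identifiability proportional to the area holds for *almost every source configuration* [6]. Ambiguities of general arrays have long been studied [7], and a recent account [8] notes that determining the Kruskal rank of generalized Vandermonde matrices remains open in general.

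For random arrays, Hügel, Rauhut and Strohmer [9] recover a *fixed* scene on a grid with nearly $M^2$ targets. The finite witness theorem [10] covers all scenes, but it uses independently chosen sample points. Applied to a coarray it gives order $M$.

With freely chosen lattice samples, a hyperbolic cross of size $O(K\log^{d-1}K)$ distinguishes all $K$-atomic measures [11], [12]. Uniqueness among all positive measures, without separation, is proved in [13], [14] from full tensor grids of samples. These have order $K^2$ points in the plane. We know of no earlier worst-case guarantee of order $M^2$ for any array with $d\ge2$, or for a generic linear array on the whole line.

Our one deep input is a theorem of Bays, Kirby and Wilkie [16], which rests on Ax's theorem [15]. Reading a linear relation through a valuation is standard in tropical geometry [17]. The sampling step in Section IV follows Clarkson and Shor [18]. Tracking a smallest dependent set as sensors are removed resembles the Roos bound for cyclic codes [19].

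### C. Main Result and Comments

Throughout, let $m=\lfloor M/2\rfloor$, $B=\{1,\dots,m\}$ and $A=\{m+1,\dots,2m\}$.

*Theorem 1:* For every $d\ge1$ there is $M_0(d)$ such that the following holds for all $M\ge M_0(d)$ and Lebesgue-almost every $P\in(\mathbb R^d)^M$. For every set $X\subset\mathbb R^d$ with

$$|X|\le\frac{M^2}{(10d)^4},$$

the matrix $\big[e((\mathbf p_a-\mathbf p_b)\cdot\mathbf x)\big]$, with rows $(a,b)\in A\times B$ and columns $\mathbf x\in X$, has full column rank. In particular, $\operatorname{Krank}(P)\ge\lfloor M^2/(10d)^4\rfloor$. ♦

*Corollary 1:* Let $P$ be as in Theorem 1, and let $2K\le M^2/(10d)^4$.

1) The matrix $\mathbf R$ in (1) determines $\mu$ and $\mathbf D$ among all models with at most $K$ sources.
2) Suppose the sources lie in a known compact set $\Theta$. Let $\hat{\mathbf R}$ be the sample covariance of $L$ i.i.d. zero-mean snapshots with covariance $\mathbf R$. Let $\hat\mu$ minimize the Frobenius norm of the off-diagonal part of $\hat{\mathbf R}-\mathbf R(\mu')$ over positive measures $\mu'$ on $\Theta$ with at most $K$ atoms and mass at most $1+\hat{\mathbf R}_{1,1}$. Then almost surely $\hat\mu\to\mu$ weakly as $L\to\infty$. ♦

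*Proof:* See Appendix A. ■

*1) Scope:* The theorem holds with probability one for sensor positions drawn from any joint density, whatever the aperture. The same array works for all grids at once. The order $M^2$ is optimal by Lemma 1.

*2) Active Sensing:* The theorem allows complex coefficients. Place transmitters at $\mathbf p_a$ and receivers at $-\mathbf p_b$. Then almost every MIMO radar with $m$ of each identifies every scene of order $m^2$ targets from one noiseless snapshot.

*3) Limitations:* Theorem 1 concerns uniqueness. It supplies neither a condition number nor an efficient decoder, and its constant is small and not optimized.

## III. Generic Arrays and Valuations

### A. The Defect Inequality

Let $\mathbb K\subset\mathbb R$ be the field generated by the $Md$ sensor coordinates. For a finite-dimensional rational subspace $V\subset\mathbb R$, define

$$F(V)=\mathbb Q\big(e(z):z\in V\big),\qquad \operatorname{def}(V)=\dim V-\operatorname{td}F(V).$$

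The *defect* $\operatorname{def}(V)$ counts the algebraic relations among the exponentials of a basis of $V$. Adjoining one vector to $V$ raises the transcendence degree by at most one. Hence, for $V'\subset V''$,

$$\operatorname{def}(V'')-\operatorname{def}(V')=\dim(V''/V')-\operatorname{td}\big(F(V'')/F(V')\big)\ge0.\tag{2}$$

*Lemma 2:* For almost every $P$, the sensor coordinates are algebraically independent over $\mathbb Q$, and every finite-dimensional rational subspace $V\subset\mathbb R$ satisfies

$$\operatorname{def}(V)\le\dim_{\mathbb K}\operatorname{span}_{\mathbb K}V.\tag{3}$$

♦

*Proof:* This is a consequence of [16, Theorem 1.3]. See Appendix B. ■

We fix such a $P$ through Section V. No other property of the array is used.

*Definition 2:* Let $X\subset\mathbb R^d$ be finite. Write $E(X)\subset\mathbb R$ for the $\mathbb K$-span of all coordinates of its points, and call $r(X)=\dim_{\mathbb K}E(X)$ the *dimension* of $X$. Thus $r(X)\le d|X|$.

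For $A'\subset A$, we call $X$ *$A'$-dependent* if there is a nonzero $c:X\to\mathbb C$ with

$$\sum_{\mathbf x\in X}c(\mathbf x)\,e\big((\mathbf p_a-\mathbf p_b)\cdot\mathbf x\big)=0\qquad(a\in A',\ b\in B).\tag{4}$$

♦

We must show that $A$-dependent sets are large. The points of $X$ may depend on $P$, so the responses of different sensors need not be independent. For example, if $d=1$ and $x_l=p_l$, the steering matrix is symmetric. The dimension $r(X)$ will keep track of such coincidences.

### B. Valuations

A *valuation* on a field $F$ is a map $v:F\to\mathbb R\cup\{\infty\}$, infinite exactly at $0$, with $v(yy')=v(y)+v(y')$ and $v(y+y')\ge\min(v(y),v(y'))$. It is *trivial* on a subfield if it vanishes on the nonzero elements of that subfield. We use three standard facts [20].

- (V1) A valuation extends to every larger field.
- (V2) Its values on elements algebraically independent over $F$ can be prescribed to be arbitrary real numbers.
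- (V3) In a vanishing sum whose terms are not all zero, the least valuation is attained at least twice.

Given a valuation on $\mathbb C$, we always write

$$u(z)=v(e(z)),\qquad z\in\mathbb R.$$

The map $u$ is additive, hence $\mathbb Q$-linear.

*Lemma 3:* Let $v$ be a valuation on $\mathbb C$, trivial on a subfield $F$. Let $\boldsymbol\Phi$ have entries in $F$, and let $\boldsymbol\Phi\mathbf c=\mathbf 0$ with $\mathbf c\ne\mathbf 0$. Then the columns of $\boldsymbol\Phi$ at which $v(c_k)$ is least are linearly dependent. ♦

*Proof:* Scale $\mathbf c$ so that the least valuation is zero. Reduce the equation to the residue field $\{v\ge0\}/\{v>0\}$, which contains a copy of $F$. The stated columns are dependent over this extension of $F$, and therefore over $F$. ■

## IV. Source Sets of Small Dimension

Fix a finite set $X$, and put $r=r(X)$. We construct a valuation under which the sensors act on widely separated scales. Different sensors will then single out mostly different points of $X$.

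### A. A Valuation That Orders the Sensors

Write $\mathbf p_l=\alpha_l\boldsymbol\omega_l$, where $\alpha_l$ is the first coordinate of $\mathbf p_l$. Let $\mathbb L\subset\mathbb R$ be the field generated by the coordinates of all the $\boldsymbol\omega_l$. Then $\mathbb K=\mathbb L(\alpha_1,\dots,\alpha_M)$, and the $\alpha_l$ are algebraically independent over $\mathbb L$.

By clearing denominators, choose a $\mathbb K$-basis $t_1,\dots,t_r$ of $E(X)$ such that all coordinates of $X$ lie in

$$\mathcal M=\bigoplus_{h=1}^r\mathbb L[\alpha_1,\dots,\alpha_M]\,t_h.$$

The monomials $\alpha^\beta t_h$ form an $\mathbb L$-basis of $\mathcal M$. Order them first by $h$, and then lexicographically by the exponents of $\alpha_M,\dots,\alpha_1$. For a monomial $\eta$, the product $\alpha_l\eta$ is strictly increasing both in $l$ and in $\eta$.

A nonzero element of $\mathcal M$ has a leading monomial $\operatorname{lm}$ and a leading coefficient $\operatorname{lc}\in\mathbb L$. The same holds in $\mathcal M^d$, with $\operatorname{lc}\in\mathbb L^d$.

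Put $V=\sum_{l=1}^M\mathbf p_l\cdot\langle X\rangle\subset\mathcal M$. Let $\nu_1<\nu_2<\cdots$ be the finitely many leading monomials of its nonzero elements. Let $V^{(h)}$ consist of zero and the elements of $V$ with leading monomial at most $\nu_h$, and let $V^{(0)}=0$.

Call $\nu_h$ *exceptional* if $\operatorname{def}(V^{(h)})>\operatorname{def}(V^{(h-1)})$. By (2) and (3), at most $r$ monomials are exceptional.

*Definition 3:* Let $\mathbf x\ne\mathbf x'$ be in $X$, and put $\mathbf y=\mathbf x-\mathbf x'$. Sensor $l$ is *regular* for this pair if $\boldsymbol\omega_l\cdot\operatorname{lc}(\mathbf y)\ne0$ and $\alpha_l\operatorname{lm}(\mathbf y)$ is not exceptional. ♦

*Lemma 4:* For any $Y\subset X$, at most $(d+1)|Y|+r$ sensors are irregular for some pair in $Y$. ♦

*Proof:* See Appendix C. ■

In the rest of this section, a *lag* is a vector $\mathbf p_a-\mathbf p_b$ with $a\in A$ and $b\in B$. A difference of two lags has *type* $(l,\epsilon)$, where $\epsilon=\pm1$, if it equals $\epsilon\mathbf p_l$ plus an integer combination of $\mathbf p_1,\dots,\mathbf p_{l-1}$.

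*Lemma 5:* There is a valuation on $\mathbb C$ with the following property. If a difference $\mathbf w$ of two lags has type $(l,\epsilon)$, and $l$ is regular for $\mathbf x,\mathbf x'$, then

$$\operatorname{sign}u\big(\mathbf w\cdot(\mathbf x-\mathbf x')\big)=\epsilon\operatorname{sign}\big(\boldsymbol\omega_l\cdot\operatorname{lc}(\mathbf x-\mathbf x')\big)\ne0.\tag{5}$$

♦

*Proof:* Let $\mathcal Z\subset V$ be the finite set of numbers $\mathbf w\cdot(\mathbf x-\mathbf x')$ in the statement. Each has the nonexceptional leading monomial $\alpha_l\operatorname{lm}(\mathbf x-\mathbf x')$ and the leading coefficient $\epsilon\,\boldsymbol\omega_l\cdot\operatorname{lc}(\mathbf x-\mathbf x')$. It suffices to arrange that $\operatorname{sign}u(z)=\operatorname{sign}\operatorname{lc}(z)$ on $\mathcal Z$.

Start with the trivial valuation on $\mathbb Q$, and extend it through the fields $F(V^{(h)})$. At an exceptional step, take any extension.

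At any other step, choose a basis $z_1,\dots,z_q$ of $V^{(h)}$ modulo $V^{(h-1)}$. By (2), the $e(z_i)$ are algebraically independent over $F(V^{(h-1)})$. By (V1) and (V2), we may prescribe $u(z_i)=T\operatorname{lc}(z_i)$ for any $T>0$. An element $z\in V$ with leading monomial $\nu_h$ then satisfies

$$u(z)=T\operatorname{lc}(z)+u(z'),$$

where $z'\in V^{(h-1)}$ does not depend on $T$. A large $T$ gives the required sign for all such $z\in\mathcal Z$. After the last step, extend to $\mathbb C$. ■

### B. Lower Bounds on Dependent Sets

*Lemma 6:* Let $m\ge16d$.

1) If $X$ is $\{a\}$-dependent for some $a\in A$, then $|X|\ge m/(4d)$.
2) If $X$ is $A'$-dependent, $|A'|\ge m/2$ and $r(X)\le m/16$, then $|X|>m^2/(512d^2)$. ♦

*Proof:* In part 1), put $A'=\{a\}$. Take $c$ as in (4) and $v$ as in Lemma 5. For $\boldsymbol\lambda=\mathbf p_a-\mathbf p_b$ with $a\in A'$, let $T(\boldsymbol\lambda)$ be the set of points of $X$ that minimize

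$$v(c(\mathbf x))+u(\boldsymbol\lambda\cdot\mathbf x).$$

By (V3), $|T(\boldsymbol\lambda)|\ge2$. For a set $\Lambda$ of such lags, let $T(\Lambda)$ be the union of these sets. If $\mathbf x\in T(\boldsymbol\lambda)$ and $\mathbf x'\in T(\boldsymbol\lambda')$, adding the two minimality inequalities gives

$$u\big((\boldsymbol\lambda-\boldsymbol\lambda')\cdot(\mathbf x-\mathbf x')\big)\le0.\tag{6}$$

This has the following consequence.

(S) *If all elements of $\Lambda-\Lambda'$ have the same type $(l,\epsilon)$, then $l$ is irregular for every pair in $T(\Lambda)\cap T(\Lambda')$.*

Indeed, apply (6) to such a pair in both orders. This gives $\mathbf w_1,\mathbf w_2\in\Lambda-\Lambda'$ with $u(\mathbf w_1\cdot(\mathbf x-\mathbf x'))\le0\le u(\mathbf w_2\cdot(\mathbf x-\mathbf x'))$. If $l$ were regular, this would contradict (5).

For $a\in A'$, put $U_a=\bigcup_{b\in B}T(\mathbf p_a-\mathbf p_b)$. Suppose $b\in B$ is regular for all pairs in $U_a$. Apply (S), with type $(b,-1)$, to $\Lambda=\{\mathbf p_a-\mathbf p_b\}$ and $\Lambda'=\{\mathbf p_a-\mathbf p_{b'}:b'<b\}$. It shows that $T(\mathbf p_a-\mathbf p_b)$ contains a point not seen for any smaller $b$. By Lemma 4, $|U_a|\ge m-(d+1)|U_a|-r$, that is,

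$$|U_a|\ge\frac{m-r}{d+2}.\tag{7}$$

Since $|U_a|\le|X|$ and $r\le d|X|$, we get $|X|\ge m/(2d+2)$. This proves 1).

For 2), suppose that $n=|X|\le m^2/(512d^2)$. By (7), $|U_a|\ge5m/(16d)$ for each $a\in A'$. Let

$$O_a=U_a\cap\bigcup_{a'\in A',\,a'<a}U_{a'}.$$

Every index in $B$ is smaller than $a$. Hence (S), with type $(a,1)$, shows that $a$ is irregular for every pair in $O_a$.

Call $a$ *heavy* if $|O_a|\ge m/(8d)$, and let $H$ be the number of heavy sensors. Form a random set $Y$ by keeping each point of $X$ independently with probability $16d/m$. For heavy $a$, the variable $|Y\cap O_a|$ is binomial with mean at least $2$. A binomial median is at least the integer part of the mean, so $|Y\cap O_a|\ge2$ with probability at least $1/2$. Taking expectations in Lemma 4 gives

$$\frac H2\le(d+1)\frac{16dn}{m}+r\le\frac m{16}+\frac m{16}.$$

Thus $H\le m/4$, and at least $m/4$ sensors in $A'$ are not heavy. The sets $U_a\setminus O_a$ are disjoint, so

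$$n\ge\frac m4\Big(\frac{5m}{16d}-\frac m{8d}\Big)=\frac{3m^2}{64d}.$$

This contradicts the assumed bound on $n$. ■

## V. Source Sets of Large Dimension

When $r(X)$ is large, there may be too many exceptional monomials for Section IV to apply. We now use the large dimension as a source of valuations that move one sensor while fixing the others.

### A. A Chain of Smallest Dependent Sets

Assume $m\ge16d$, and let $X$ be $A$-dependent. Choose $A_0\subset A$ with $|A_0|=\lceil m/2\rceil$. Put $N=\lfloor m/(2d)\rfloor$, and choose disjoint blocks $I_1,\dots,I_N\subset A\setminus A_0$ of $d$ sensors each. Let $A_j=A_0\cup I_1\cup\dots\cup I_j$.

Set $X_N=X$. For $j=N,\dots,1$, let $X_{j-1}$ be an $A_{j-1}$-dependent subset of $X_j$ of least cardinality. Define

$$r_j=r(X_j),\qquad V_j=\sum_{l\in B\cup A_j}\mathbf p_l\cdot\langle X_j\rangle\qquad(0\le j\le N),$$

$$W_j=\sum_{l\in B\cup A_{j-1}}\mathbf p_l\cdot\langle X_j\rangle,\qquad s_j=\operatorname{def}(V_j)-\operatorname{def}(V_{j-1})\qquad(1\le j\le N).$$

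The $r_j$ are nondecreasing, and $V_{j-1}\subset W_j\subset V_j\subset E(X_j)$. By (2) and (3),

$$s_j\ge0,\qquad s_1+\dots+s_j\le r_j.\tag{8}$$

The next lemma says that some sensor in each block contributes many phases that are rationally independent of those of the earlier sensors.

*Lemma 7:* For every $1\le j\le N$ and $Y\subset X_j$, there is $a\in I_j$ such that

$$\dim\frac{W_j+\mathbf p_a\cdot\langle X_j\rangle}{W_j+\mathbf p_a\cdot\langle Y\rangle}\ge\frac{r_j-r(Y)}{d^2}.$$

♦

*Proof:* See Appendix D. ■

### B. Steps at Which Few Sources Are Lost

Put $\tau=m/(256d^2)$. Call step $j$ *quiet* if $|X_j|-|X_{j-1}|<\tau$. If $X$ is small, most steps are quiet. We show that a quiet step with small $s_j$ forces $X_j$ to contain many large disjoint subsets.

*Lemma 8:* If $j$ is quiet and $Y\subset X_j$, then

$$|X_j\setminus Y|\ge\frac m{5d}\cdot\frac{(r_j-r(Y))/d^2-s_j-\tau}{s_j+1}.\tag{9}$$

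♦

*Proof:* Take $a$ from Lemma 7. For $Y\subset Y'\subset X_j$, put

$$W(Y')=W_j+\mathbf p_a\cdot\langle Y'\rangle,\qquad t(Y')=\operatorname{td}\big(F(W(X_j))/F(W(Y'))\big).$$

All these spaces lie between $V_{j-1}$ and $V_j$. Therefore (2) gives

$$\dim\big(W(X_j)/W(Y')\big)\le t(Y')+s_j.\tag{10}$$

In particular, $t(Y)\ge(r_j-r(Y))/d^2-s_j$.

We claim that if $t(Y')\ge\tau$, there is a set $O\subset X_j\setminus Y'$ with

$$|O|\ge\frac m{5d},\qquad t(Y'\cup O)\ge t(Y')-s_j-1.\tag{11}$$

Granting this, start with $Y'=Y$ and adjoin such sets until $t(Y')<\tau$. This takes at least $(t(Y)-\tau)/(s_j+1)$ rounds, which proves (9).

To prove the claim, write $t=t(Y')$. Choose $\mathbf x_1,\dots,\mathbf x_t\in X_j$ such that the numbers $e(\mathbf p_a\cdot\mathbf x_h)$ form a transcendence basis of $F(W(X_j))$ over $F(W(Y'))$. By (V1) and (V2), there is a valuation on $\mathbb C$, trivial on $F(W(Y'))$, for which the $t$ numbers $u(\mathbf p_a\cdot\mathbf x_h)$ are negative and linearly independent over $\mathbb Q$.

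Let $Z$ be the kernel of $u$ on $W(X_j)$. It contains $W(Y')$ and has codimension at least $t$. By (10),

$$\dim\big(Z/W(Y')\big)\le s_j.\tag{12}$$

Let $c$ witness the $A_j$-dependence of $X_j$, scaled so that $\min v(c(\mathbf x))=0$. We apply Lemma 3 twice.

First, the rows of (4) indexed by $A_{j-1}\times B$ have entries in $F(W_j)$, where $v$ is trivial. Hence $S=\{\mathbf x:v(c(\mathbf x))=0\}$ is $A_{j-1}$-dependent. By the choice of $X_{j-1}$ we have $|S|\ge|X_{j-1}|$, and so

$$|X_j\setminus S|<\tau\le t.$$

Thus $S$ contains some $\mathbf x_h$. It follows that

$$\gamma=\min_{\mathbf x\in X_j}\big[v(c(\mathbf x))+u(\mathbf p_a\cdot\mathbf x)\big]<0.$$

Second, the vector with entries $c(\mathbf x)e(\mathbf p_a\cdot\mathbf x)$ is annihilated by the matrix $[e(-\mathbf p_b\cdot\mathbf x)]_{b\in B,\,\mathbf x\in X_j}$. This matrix also has entries in $F(W_j)$. Its columns on the set $Q$ where $\gamma$ is attained are therefore dependent. Rescaling these columns shows that $Q$ is $\{a\}$-dependent, and Lemma 6 gives $|Q|\ge m/(4d)$.

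Put $O=Q\cap S$. Then $|O|\ge m/(4d)-\tau\ge m/(5d)$. The value $u(\mathbf p_a\cdot\mathbf x)$ equals $\gamma<0$ on $O$ and equals $0$ on $Y'$, so these two sets are disjoint. Also $\mathbf p_a\cdot(\mathbf x-\mathbf x')\in Z$ for all $\mathbf x,\mathbf x'\in O$. By (12),

$$\dim\big(W(Y'\cup O)/W(Y')\big)\le s_j+1.$$

The transcendence degree $t$ can drop by no more than this, which proves (11). ■

### C. Proof of Theorem 1

For large $M$ we have $M^2/(10d)^4<m^2/(2160d^4)$. It suffices to derive a contradiction from an $A$-dependent set $X$ with

$$n=|X|<\frac{m^2}{2160d^4}.\tag{13}$$

Form the chain of Section V-A. Part 2) of Lemma 6, applied to $X_0$, gives $r_0>m/16$. Hence

$$m/16<r_j\le dn\le m^2\qquad(0\le j\le N).$$

For each integer $k$, let $q_k$ be the number of quiet steps $j$ with $2^k\le r_j<2^{k+1}$. At most $2\log_2m+1$ of the $q_k$ are nonzero, and $q_k>0$ implies $2^k>m/32$. Call $k$ *rich* if $q_k\ge16d^2$.

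By (13), at most $n/\tau\le m/(8d)$ steps are not quiet. Therefore, once $m$ is large in terms of $d$,

$$\sum_{k\text{ rich}}q_k\ge N-\frac m{8d}-16d^2(2\log_2m+1)\ge\frac m{3d}.\tag{14}$$

Fix a rich $k$. Among the steps counted by $q_k$, choose $j=j(k)$ with the least $s_j$. By (8), $s_j\le2^{k+1}/q_k$. Using $16d^2\le q_k\le m/2$ and $2^k>m/32$, we obtain

$$s_j\le\frac{2^k}{8d^2},\qquad\tau\le\frac{2^k}{8d^2},\qquad s_j+1\le\frac{18\cdot2^k}{q_k}.$$

Let $Y_k$ be the largest set $X_i$ with $r_i<2^{k-1}$, or the empty set if there is none. Then $Y_k\subset X_j$ and $r_j-r(Y_k)\ge2^{k-1}$. Lemma 8 gives

$$|X_{j(k)}\setminus Y_k|\ge\frac m{5d}\cdot\frac{2^k/(4d^2)}{18\cdot2^k/q_k}=\frac{m\,q_k}{360d^3}.\tag{15}$$

If $k'\le k-2$ is also rich, then $X_{j(k')}\subset Y_k$. So the sets in (15) are disjoint for indices $k$ of the same parity. Summing over both parities and using (14),

$$2n\ge\frac m{360d^3}\cdot\frac m{3d}=\frac{m^2}{1080d^4}.$$

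This contradicts (13). ■

## VI. A Deterministic Planar Design With Convex Recovery

Theorem 1 exhibits no particular array. At the cost of one logarithm, we now give an explicit planar array for which positivity alone singles out the sources. The construction applies the nesting of [2], [4] to a hyperbolic cross. Because the sensors lie on $\mathbb Z^2$, spatial frequencies are taken in $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$.

### A. The Array

Given $K\ge2$, put

$$\ell=\max(27,\lceil\log_24K\rceil),\qquad h=2\Big\lceil\frac{\ell+\log_2\ell}4\Big\rceil.$$

Then $3h/2\le\ell$. For $i=0,1,2$, define a dense box and a sparse lattice by

$$\mathcal D_i=\mathbb Z^2\cap\big([0,2^{ih/2})\times[0,2^{h-ih/2})\big),\qquad\Gamma_i=2^{ih/2}\mathbb Z\times2^{h-ih/2}\mathbb Z.$$

For $0\le j\le\ell$, put $i(j)=\min(2,\lfloor2j/h\rfloor)$ and

$$\mathcal S_j=\Gamma_{i(j)}\cap\big([-2^j,2^j]\times[-2^{\ell-j},2^{\ell-j}]\big).$$

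The array is $P=\mathcal D_0\cup\mathcal D_1\cup\mathcal D_2\cup\mathcal S_0\cup\dots\cup\mathcal S_\ell$.

### B. Recovery From the Exact Covariance Matrix

*Theorem 2:* This array has $M=O(\sqrt{K\log K})$ sensors. Every positive measure $\mu$ on $\mathbb T^2$ with at most $K$ atoms is the only finite positive measure $\mu'$ satisfying $\mathbf R(\mu')=\mathbf R(\mu)$. ♦

*Proof:* For $i=i(j)$ we have $ih/2\le j$ and $h-ih/2\le\ell-j$. The second inequality is immediate for $i=2$, and otherwise follows from $j<(i+1)h/2$ and $3h/2\le\ell$. Hence $|\mathcal S_j|\le9\cdot2^{\ell-h}$, and

$$M\le3\cdot2^h+9(\ell+1)2^{\ell-h}\le22\sqrt{\ell\,2^\ell}.$$

Let $\mathcal B_j=\mathbb Z^2\cap([0,2^j)\times[0,2^{\ell-j}))$. Round any $\mathbf w\in\mathcal B_j-\mathcal B_j$ upward, coordinatewise, to a point $\mathbf s\in\Gamma_{i(j)}$. Then $\mathbf s\in\mathcal S_j$ and $\mathbf s-\mathbf w\in\mathcal D_{i(j)}$. So the coarray $P-P$ contains $\mathcal B_j-\mathcal B_j$.

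We now adapt the standard-monomial argument of [11] to the measure $\nu=\mu+\mu'$, which is not assumed to be atomic. Order the functions $e(\mathbf w\cdot\mathbf x)$, $\mathbf w\in\mathbb Z_{\ge0}^2$, by degree and then lexicographically. Call $\mathbf w$ *standard* if its function is not a combination of earlier ones in $L^2(\nu)$. The standard functions form a basis of the span $\mathcal H$ of all these functions. Multiplying a relation by a monomial gives another relation, so the set of standard exponents is closed downward.

The Gram matrix in $L^2(\nu)$ of the functions indexed by $\mathcal B_j$ is twice their Gram matrix in $L^2(\mu)$. It has rank at most $K$. Thus each $\mathcal B_j$ contains at most $K$ standard exponents.

Any box $[0,w_1]\times[0,w_2]$ with at most $2K$ lattice points has all of them in $\mathcal B_j$ for $j=\lceil\log_2(w_1+1)\rceil$. Suppose a standard $\mathbf w$ had $(w_1+1)(w_2+1)>K$. Decreasing its coordinates one at a time would bring this product into $(K,2K]$. Some $\mathcal B_j$ would then contain more than $K$ standard exponents, which is impossible. Hence all standard exponents have product at most $K$, and they all belong to $P-P$.

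It follows that $\mathcal H$ is finite-dimensional, and that $\mu$ and $\mu'$ integrate its elements equally. Multiplication by $e(x_1)$ or by $e(x_2)$ maps $\mathcal H$ injectively into itself, hence onto itself. So $\mathcal H$ contains $e(\mathbf w\cdot\mathbf x)$ for every $\mathbf w\in\mathbb Z^2$. All Fourier coefficients of $\mu$ and $\mu'$ therefore agree. ■

Recovery reduces to a finite problem. The coarray contains $(w,0)$ and $(0,w)$ for $|w|\le K$, so Pisarenko's method [21] finds both marginals of $\mu$. This leaves at most $K^2$ candidate locations. By Theorem 2, the linear feasibility problem for nonnegative powers at these locations has exactly one solution.

## VII. Conclusion

Uncorrelatedness alone raises the number of identifiable sources to order $M^2$. This holds for almost every array, in every dimension, and for every placement of the sources. In the plane, an explicit array comes within a logarithm of this order with convex recovery.

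Three questions remain open. The first is the best constant in Theorem 1. The second is whether some planar array permits convex recovery of every configuration of $cM^2$ sources. The third is whether cumulants of order $2q$ give almost every array a worst-case guarantee of order $M^{2q}$.

## Appendix

### A. Proof of Corollary 1

If two models have the same off-diagonal covariances, the difference of their measures has at most $2K$ atoms and satisfies (4) with $A'=A$. It is zero by Theorem 1. The diagonal then determines $\mathbf D$.

For 2), $\hat{\mathbf R}\to\mathbf R$ almost surely. The true measure is eventually feasible, so the minimal residual tends to zero. Positive measures on $\Theta$ with at most $K$ atoms and mass at most a given bound form a weakly compact set, on which $\mathbf R(\cdot)$ is continuous. Every limit point of $\hat\mu$ thus has at most $K$ atoms and the true off-diagonal covariances. By the preceding paragraph it equals $\mu$. ■

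### B. Proof of Lemma 2

For $S\subset\mathbb C$, the *exponential algebraic closure* $\operatorname{ecl}(S)$ is the set of coordinates of nonsingular solutions of square systems $f_i(\mathbf z,\exp\mathbf z)=0$, where the $f_i$ are polynomials over $\mathbb Z[S]$. Nonsingular solutions are isolated, so $\operatorname{ecl}(S)$ is countable whenever $S$ is. Put $C=\operatorname{ecl}(\emptyset)$.

We use [16, Theorem 1.3] in the following form. Let $\boldsymbol\theta$ be a finite tuple, no entry of which lies in the closure of $C$ and the other entries. Then every finite tuple $\mathbf z$ in $\mathbb C$ satisfies

$$\operatorname{td}\big(C(\boldsymbol\theta,\exp\mathbf z)/C(\boldsymbol\theta)\big)+\operatorname{ldim}_{\mathbb Q(\boldsymbol\theta)}(\mathbf z/2\pi\mathrm i)-\operatorname{ldim}_{\mathbb Q}(\mathbf z/2\pi\mathrm i)\ge0.\tag{16}$$

Here $\operatorname{ldim}_F(\mathbf z/2\pi\mathrm i)$ is the dimension of the $F$-span of $\mathbf z$ in $\mathbb C/2\pi\mathrm iF$.

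Take $\boldsymbol\theta$ to be the sensor coordinates. Consider the arrays for which a specified coordinate lies in the closure of $C$ and the others. They form a countable union of projections of locally closed sets, hence a measurable set. Its sections in that coordinate are countable, so it is null by Fubini's theorem. Thus (16) holds for almost every $P$. Algebraic independence also holds almost everywhere.

Apply (16) with $\mathbf z$ equal to $\mathrm i$ times a basis of $V$. The first term is at most $\operatorname{td}F(V)$. If $2\pi\in V$, the other two dimensions are $\dim_{\mathbb K}\operatorname{span}_{\mathbb K}V-1$ and $\dim V-1$. Otherwise, the former is at most $\dim_{\mathbb K}\operatorname{span}_{\mathbb K}V$ and the latter equals $\dim V$. Both cases give (3). ■

### C. Proof of Lemma 4

Filter $\langle Y\rangle\subset\mathcal M^d$ by leading monomial, and choose a rational basis adapted to this filtration. It has at most $|Y|$ elements. So the nonzero elements of $\langle Y\rangle$ have at most $|Y|$ distinct leading monomials. Their leading coefficients are rational combinations of those of the basis, and hence lie in $F^d$ for one field $F$ with $\operatorname{td}F\le d|Y|$.

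Let $n_1$ count the sensors $l$ with $\boldsymbol\omega_l\cdot\mathbf f=0$ for some nonzero $\mathbf f\in F^d$. The first coordinate of $\boldsymbol\omega_l$ is $1$, so $n_1=0$ if $d=1$. In general, the other $d-1$ coordinates of each such $\boldsymbol\omega_l$ are algebraically dependent over $F$. Over all sensors, these $(d-1)M$ coordinates are algebraically independent over $\mathbb Q$. Therefore

$$(d-1)M\le\operatorname{td}F(\boldsymbol\omega_1,\dots,\boldsymbol\omega_M)\le d|Y|+(d-1)M-n_1,$$

and $n_1\le d|Y|$.

Let $n_2$ count the sensors $l$ for which $\alpha_l\eta$ is exceptional for some leading monomial $\eta$ of $\langle Y\rangle$. Form a bipartite graph with these leading monomials on one side and the exceptional monomials on the other. For each such $l$, draw exactly one edge, from some $\eta$ to $\alpha_l\eta$. A cycle would give a relation $\prod\alpha_l^{\pm1}=1$ over distinct indices $l$, which is impossible. So the graph is a forest, and $n_2\le|Y|+r$.

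Every sensor that is irregular for a pair in $Y$ is counted by $n_1$ or by $n_2$. ■

### D. Proof of Lemma 7

Put $G=\langle X_j\rangle$. For $a\in I_j$, let

$$Z_a=\{\mathbf x\in G:\mathbf p_a\cdot\mathbf x\in W_j+\mathbf p_a\cdot\langle Y\rangle\}.$$

The dimension in the lemma is the codimension of $Z_a$ in $G$. If the lemma fails, then $Z=\bigcap_{a\in I_j}Z_a$ has codimension $k<(r_j-r(Y))/d$.

Choose $k$ vectors spanning a complement of $Z$ in $G$. Their $dk$ coordinates, together with $E(Y)$, span a proper $\mathbb K$-subspace of $E(X_j)$. Let $\psi:E(X_j)\to\mathbb K$ be a nonzero $\mathbb K$-linear functional vanishing on this subspace, and apply it to vectors coordinatewise. It annihilates $Y$ and the chosen complement. Hence

$$\mathbf p_a\cdot\psi(\mathbf x)\in\psi(W_j)=\sum_{l\in B\cup A_{j-1}}\mathbf p_l\cdot\psi(G)\qquad(a\in I_j,\ \mathbf x\in G).\tag{17}$$

Regard elements of $\mathbb K$ as rational functions of the $d^2$ coordinates of the sensors in $I_j$, with all other coordinates as constants. Define their degree as the total degree of the numerator minus that of the denominator. The rational space $\psi(G)\subset\mathbb K^d$ is nonzero and finite-dimensional. So the coordinates of its elements have a largest degree $D$, attained by some $\psi(\mathbf x)$. Every element of the right side of (17) has degree at most $D$.

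Write $\psi(\mathbf x)=\mathbf f/g$, with a polynomial vector $\mathbf f$ and a polynomial $g$. Let $\mathbf f_{\rm top}\ne\mathbf 0$ be the homogeneous part of $\mathbf f$ of highest degree. The $d\times d$ matrix $\mathbf P$ with rows $\mathbf p_a$, $a\in I_j$, is homogeneous of degree one and has nonzero determinant. Thus $\mathbf P\mathbf f_{\rm top}\ne\mathbf 0$, and some $\mathbf p_a\cdot\psi(\mathbf x)$ has degree $D+1$. This contradicts (17). ■
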